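# Constraint generation with random search can need $N^{1/2-o(1)}$ constraints when every cut is enforced

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constraint generation for semi-infinite linear programs in $m$ variables, when the index set is discretized to $N$ points and violated constraints are found by uniform random search. We call a method *cumulative* if each iterate satisfies all previously generated constraints, as in the interior point method of Oskoorouchi, Ghaffari and Terlaky. Suppose that $m=N^{o(1)}$ and that $m$ grows faster than every power of $\log N$. We prove that, in the worst case, every cumulative method generates $N^{1/2-o(1)}$ constraints before it finds an exactly feasible point. This holds for every choice of iterates and any number of constraints per iteration. The hard instances have interior points but are very badly conditioned.

The exponent is optimal: a simple cumulative method needs only $O(m\sqrt{N\log N})$ constraints, with probability at least $2/3$. In the same range of $m$, a method that may search at points it has already cut off needs only $N^{o(1)}$.

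**Keywords:** Semi-infinite programming, constraint generation method, deep cuts, random search, lower bound.

## 1 Introduction

This paper concerns the number of constraints that must be generated to solve

$$\max\{b^Ty:\ y\in[0,1]^m,\ a_\omega^Ty\le c_\omega,\ \omega\in\Omega\}.\tag{1}$$

Oskoorouchi, Ghaffari and Terlaky [11] solve (1) by following the central paths of a growing sequence of relaxations. Their method builds on that of Luo, Roos and Terlaky [8], which weakens each violated constraint so that the current center remains feasible. In [11] the constraints are enforced at full depth, several are added at a time, and the barrier parameter is reduced in the same step. Theorem 16 of [11] states a bound of

$$O\!\left(\frac{m^2p^2}{\delta^2}e^{3\sqrt m/\varepsilon}\right)$$

on the number of constraints needed for an $\varepsilon$-solution. Here $p\le m$ limits the number of constraints per iteration, and $\delta$ is the radius of a ball in the feasible region.

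That bound does not depend on how violated constraints are found. The implementation in [11] discretizes $\Omega$ and finds them by random search, and its reported cut counts grow very little with the number of constraints. One may therefore ask whether random search allows the dependence on $\delta$ to be replaced by a mild dependence on the size $N$ of the discretization.

Earlier work suggests that it might. Clarkson [3] solves linear programs through subproblems with $O(m\sqrt N)$ constraints. His second algorithm reweights the constraints and samples only $O(m^3\log N)$ of them in expectation. Random counterexamples are also powerful in learning theory. See Angluin and Dohrn [1] and Braverman et al. [2] for finite hypothesis classes, and Głuch and Urbanke [7] for a polylogarithmic bound in which the queries are majority votes. Lower bounds are known for particular randomized pivoting rules [5, 6], but they do not apply to a method that chooses its iterates freely.

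We answer the question for all *cumulative* methods, that is, methods whose iterates satisfy every constraint generated so far. The class contains the algorithm of [11] with any barrier schedule, centering tolerance and batch sizes. It also contains Kelley's method, and the analytic center and center of gravity methods without deletion of constraints.

Our main result is the following lower bound (Theorem 7). Let $L=\lceil\log_2(12N)\rceil$ and $\tau\ge1$, and suppose that $2^{34}L^{7+\tau}\le m\le N^{1/3}$. Then every cumulative method has an instance on which, with probability above $2/3$, it needs more than

$$\frac18\left(\frac N{m^3}\right)^{\tau/(2\tau+1)}$$

constraints to find a feasible point. Thus a power of $N$ is needed already in polylogarithmic dimension. We know of no earlier lower bound of this order for the class.

Two upper bounds put this in context. Theorem 8 shows that the limiting exponent $1/2$ is attained by a cumulative method. Proposition 10 shows that, for $m=N^{o(1)}$, dropping the cumulative requirement reduces the cost to $N^{o(1)}$. Enforcing all cuts at full depth therefore costs a factor $N^{1/2-o(1)}$ in the worst case, and multiple cuts cannot recover the loss.

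The hard instances behave like a counter with many digits. A constraint that advances a low digit has many nearly identical copies, while one that advances the top digit has a single copy. The rare constraint would be easy to find at a point with few violations. But before the method reaches such a point, the search almost certainly returns a constraint that advances an intermediate digit. Enforcing it moves the method to a region where all lower digits start again.

Two ingredients are familiar. Revealing random secrets one at a time is standard in oracle lower bounds [10, 13], and Friedmann, Hansen and Zwick [5] use counters driven by biased random choices. The additional difficulty here is that the method may query anywhere in its relaxation, and so could uncover later states of the counter. To prevent this, we force it to generate the very constraints that exclude such queries.

Section 2 collects three lemmas, and Section 3 defines the class of methods. The instances are built in Section 4 and analyzed in Section 5. Section 6 contains the upper bounds.

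## 2 Preliminaries

Throughout, $|\Omega|\le N$ and $N\ge2$. We write

$$V(y)=\{\omega\in\Omega:\ a_\omega^Ty>c_\omega\},\qquad \Lambda=\ln\!\big(6(N+1)^{m+1}\big).$$

By Sauer's lemma there are at most $(N+1)^{m+1}$ distinct sets $V(y)$. For this fact and the theorems of Helly and Radon, see [9].

Let $x=(x^+,x^-)$ consist of two vectors of $k$ affine functions each, and let $s\in\{-1,1\}^k$. The *sign system* on $x$ consists of the $4k$ functions $x_t^\pm$ and $1-x_t^\pm$, together with its *cut*

$$\gamma_s(x)=s^T(x^+-x^-)-k/4.$$

**Lemma 1** *Let $k=512L$ with $L\ge1$, fix $x\in\mathbb R^{2k}$, and choose $s$ uniformly at random. The probability that all $4k+1$ functions of the sign system are at least $-1/2$ is at most $2^{-L}$.*

**Proof.** The event requires $|x_t^+-x_t^-|\le2$ for all $t$, and $s^T(x^+-x^-)\ge k/8$. By Hoeffding's inequality its probability is at most $\exp(-(k/8)^2/(8k))=e^{-L}$. ■

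**Lemma 2** *Consider a sequence of draws, each uniform on a finite set determined by the past. Before draw $t$, choose disjoint subsets $X_t,Y_t$ of that set with $|X_t|\le\rho|Y_t|$, where $\rho\ge1$. The probability that $n$ draws fall in their sets $X_t$ before any draw falls in its set $Y_t$ is at most $2^{-n/\rho}$.*

**Proof.** Start with the value 1. Multiply it by $1+1/\rho$ after a draw in $X_t$, and set it to zero after a draw in $Y_t$. This is a nonnegative supermartingale. By the maximal inequality the probability is at most $(1+1/\rho)^{-n}\le2^{-n/\rho}$. ■

Write $y\succ y'$ if $(b^Ty,y_1,\dots,y_m)$ is lexicographically larger than the corresponding vector for $y'$. The next lemma is standard.

**Lemma 3** *Let $y^*$ be the $\succ$-largest feasible point of (1). There is a set $B\subseteq\Omega$ with $|B|\le m$ such that every $y\in[0,1]^m$ with $y\succ y^*$ violates a member of $B$.*

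**Proof.** The convex set $\{y\in[0,1]^m:y\succ y^*\}$ and the halfspaces of (1) have no common point. By Helly's theorem, some subfamily of at most $m+1$ of these sets has no common point. It includes the first set, since $y^*$ lies in all the others. ■

## 3 Constraint generation with random search

We consider instances that satisfy the following assumptions.

**Assumption 1** *The set $\Omega$ has at most $N$ elements, their halfspaces are pairwise distinct, and $b$ and all $a_\omega$ are unit vectors.*

**Assumption 2** *The feasible region contains a full dimensional ball.*

Such instances satisfy the assumptions of [11], with the facets of the cube known from the start.

Let $S$ be the set of indices generated so far. A *call* to the search at $y$ scans $\Omega$ in a fresh, uniformly random order. It returns the first index in $V(y)\setminus S$, together with its data, or reports that there is none. Calls are the method's only access to the constraints.

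**Algorithm 1 (general cumulative method)** *Set $S=\emptyset$.*

**Repeat**

**Step 1.** *Choose any $y\in[0,1]^m$ that satisfies the constraints in $S$.*

**Step 2.** *Call the search at $y$ one or more times, adding each returned index to $S$. If the first call returns nothing, then $y$ is feasible.*

**Until** *the method decides to stop.*

All choices may be adaptive and randomized, and computation is free. The cost is $|S|$. An output outside the relaxation is infeasible, so we regard the output as a final choice in Step 1.

Let $Q(m,N)$ be the least $T$ such that some cumulative method, on every instance, finds an optimal solution at cost at most $T$ with probability at least $2/3$.

## 4 Construction of the hard instances

Fix integers $D\ge1$, $\rho\ge2$ and $L\ge1$, and put

$$k=512L,\qquad r=(4k+1)L+1,\qquad q=\rho L,$$
$$P=q(2r+1),\qquad d=4k^2PL,\qquad W=\rho^D.\tag{2}$$

We use $D+1$ disjoint blocks of $d$ variables. Any further variables are unused, and $b$ is an arbitrary unit vector. The instance depends on finitely many independent, uniformly distributed vectors of signs or bits, called *secrets*.

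**Phases.** Take a complete ordered $q$-ary tree whose leaves have height 0 and whose root has height $D$. The nodes of height $j$ share the $j$th block of variables.

Each node $\nu$ has phases $(\nu,1),\dots,(\nu,P)$, divided into $q$ consecutive *rounds*. A round consists of a *first stage* of $r$ fast phases, a *second stage* of $r$ fast phases, and one *slow* phase. If $\nu$ is not a leaf, its rounds correspond in order to its children.

**Switches.** Each node has $PL$ pairs of affine functions $(A_{i,l}^0,A_{i,l}^1)$, with $1\le i\le P$ and $1\le l\le L$. At the root these are the pairs $(y_t,1-y_t)$, for distinct variables of its block.

Any other node has $d$ *local coordinates*. They are obtained from the variables of its block by a translation and scaling specified below. Its pairs are defined in three steps.

1. Divide the local coordinates into $2kPL$ vectors of length $2k$. On each, place a sign system with its own secret $s$. These systems form the node's *first layer*.
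2. Divide the $2kPL$ cuts of the first layer into $PL$ vectors of length $2k$. On each, place a sign system with its own secret. These systems form the *second layer*.
3. If $x$ is the vector of the second-layer system numbered $(i,l)$, put
$$A_{i,l}^0=\sum_{t\le k/2}(x_t^++x_t^-),\qquad A_{i,l}^1=\sum_{t>k/2}(x_t^++x_t^-).$$

Every phase $(\nu,i)$ has a secret $v=v_i^\nu\in\{0,1\}^L$ and a *switch*

$$G_i^\nu=\sum_{l=1}^L A_{i,l}^{v_l}.$$

**Inequalities.** Each node has positive constants $\lambda_\nu,\theta_\nu,\eta_\nu$, chosen below. Put $G_0^\nu=\eta_\nu$ and

$$\sigma_i^\nu=\frac{\sigma^\nu+G_{i-1}^\nu}{\lambda_\nu},\qquad 1\le i\le P.\tag{3}$$

At the root $\sigma^\nu=0$. For a child $\nu'$ of $\nu$ we set $\sigma^{\nu'}=\sigma_i^\nu$, where $i$ is the slow phase in the round of $\nu'$.

There are two kinds of inequalities.

- Every phase has a *key*, $\sigma_i^\nu-G_i^\nu\ge0$. Fast keys have weight $W$. Slow keys of a node of height $j$ have weight $\rho^{D-j}$.
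- For every function $f$ in the first layer of a child $\nu'$ of $\nu$, there is a *test* $\sigma_i^\nu+f\ge0$. Here $i$ is the opening phase of the first stage in the round of $\nu'$. The second layer and the second stage are treated in the same way. All tests have weight $W$.

A phase *owns* its key and its tests. A slow phase also owns everything owned by the phases of the corresponding child, if there is one.

We list the inequalities by taking the phases of the root in order. Within a phase, we first list its tests, or recursively the inequalities of its child, and we list its key last.

By repeated use of (3), the left side $g$ of any inequality owned by $(\nu,i)$ satisfies

$$\kappa g=\sigma_i^\nu+f,\tag{4}$$

where $\kappa$ is a possibly empty product of constants $\lambda$ of proper descendants of $\nu$. We call $f$ a *residual* of $\nu$. It is determined by $G_1^\nu,\dots,G_P^\nu$ and by the data of the proper descendants of $\nu$.

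**Scales.** We treat the nodes by increasing height, and from left to right within each height. The leftmost node of each height uses the variables of its block as local coordinates.

When $\nu$ is treated, its residuals are already defined for each of the finitely many values of the secrets. We can therefore choose nonrandom constants such that

$$0<\lambda_\nu\le\tfrac12,\qquad \lambda_\nu|f|\le\tfrac18\ \text{ on }[0,1]^m\text{ for every residual }f,\tag{5}$$

$$0<\theta_\nu\le\tfrac1{24},\qquad kL\theta_\nu\le\eta_{\nu'}\ \text{ for every child }\nu',\qquad \eta_\nu=\theta_\nu(\lambda_\nu/2)^P.\tag{6}$$

Let $O_\nu$ be the set of points of the open unit cube, in the local coordinates of $\nu$, at which all functions of its layers are positive and

$$\eta_\nu/2<G_i^\nu<\eta_\nu\qquad(1\le i\le P).$$

This open set is nonempty. At the root, which has no layers, set each selected function $A_{i,l}^{v_l}$ to $3\eta_\nu/(4L)$.

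At any other node, consider a second-layer system. Give the value $3\eta_\nu/(4kL)$ to the $k$ entries of $x$ that occur in the switch. On the other half put $x_t^\pm=1/2\pm3s_t/8$. The cut then equals $k/8$, and each switch equals $3\eta_\nu/4$. These values of $x$ can be realized independently, because the first-layer cuts use disjoint coordinates and each maps its open unit cube onto $(-5k/4,3k/4)$.

Choose a closed axis-parallel cube inside $O_\nu$. Let its side length be nonrandom, and let its position in local coordinates depend only on the secrets of $\nu$. The local coordinates of the next node of the same height are those that map this cube onto $[0,1]^d$.

**Constraints.** Finally, replace each inequality $g\ge0$ of weight $w$ by $w$ *copies* $g\ge\epsilon_\omega$. The numbers $\epsilon_\omega\in(0,1/2)$ are nonrandom, generic and sufficiently small. After normalization, the copies are the constraints of (1).

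**Lemma 4** *There are at most $M=6dq^D$ inequalities, and hence at most $MW$ constraints. For $N\ge MW$, Assumptions 1 and 2 hold for all values of the secrets.*

**Proof.** There are at most $2q^D$ nodes. Each accounts for $P$ keys and, through its layers, at most $(2k+1)(4k+1)PL$ tests. The sum of these two numbers is at most $3d$.

The sets $O_\nu$ of a given height are nested, and different heights use disjoint variables. So some interior point of $[0,1]^m$ meets the conditions of all the sets $O_\nu$. At this point all $\sigma^\nu$ are nonnegative, and

$$\sigma_i^\nu\ge G_{i-1}^\nu/\lambda_\nu>\eta_\nu>G_i^\nu.$$

All keys and tests therefore hold strictly, and so do their copies when the $\epsilon_\omega$ are small.

No left side is constant, because the nonconstant function added to $\sigma_i^\nu$ uses variables that do not occur in $\sigma_i^\nu$. Thus the copies can be normalized, and generic $\epsilon_\omega$ make them distinct. ■

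For each secret we designate a fixed set of inequalities as *affected* by it.

- For $v_i^\nu$, these are the key of $(\nu,i)$ and all inequalities listed after it.
- For the secret of a sign system, these are the test of its cut and all inequalities listed after the last key of the stage containing that test.

No other inequality depends on the secret. Indeed, $v_i^\nu$ occurs only in its key, in the inequalities owned by the next phase, and in the local coordinates of later nodes of the same height. A sign vector occurs only in its own cut, possibly in the second layer and switches of its node, and in the local coordinates of later nodes of the same height.

## 5 Complexity analysis

Fix a cumulative method and put $T=\lfloor W/8\rfloor$. We run the method on the random instance of Section 4. We stop when it chooses a feasible point, or just before it generates constraint number $T+1$. It thus chooses at most $T+1$ points.

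An inequality is *known* once one of its copies has been generated. Later iterates satisfy all known inequalities. If a point violates an inequality, it violates all of its copies.

The *current phase* of a node in an iteration is its first phase whose key is unknown at the start of that iteration. That key is the node's *current key*.

A key *overtakes* another inequality if it becomes known while the other is still unknown, in an iteration where the key is current and both are violated.

A point *guesses* $v=v_i^\nu$ if $A_{i,l}^{v_l}<A_{i,l}^{1-v_l}$ there for every $l$. It guesses the secret of a sign system if all functions of the system are at least $-1/2$ there.

We call the run *regular* if none of the following events occurs.

- **E1.** An iterate guesses a secret, and no inequality affected by that secret is known when the iterate is chosen.
- **E2.** A test is overtaken by $L$ fast keys of the node in whose stage it is placed.
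- **E3.** A slow key is overtaken by all $q$ slow keys of the corresponding child.
- **E4.** A current slow key of the root is generated at a point that violates an inequality of weight $W$.

**Lemma 5** *If $2^L\ge12MW$, then the run is regular with probability greater than $2/3$.*

**Proof.** Consider one secret $\xi$. Fix all other secrets, the random choices of the method, and the scanning orders of all calls. Run the method with a modified search that skips all copies of the inequalities affected by $\xi$.

The first $T+1$ points of this modified run do not depend on $\xi$. The true run agrees with it until an affected inequality becomes known. A fixed point guesses $\xi$ with probability at most $2^{-L}$. For a sign vector this is Lemma 1. For $v_i^\nu$ it holds because the functions $A_{i,l}^0,A_{i,l}^1$ do not depend on $v_i^\nu$, and at most one bit string can be guessed. There are at most $M$ secrets, so

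$$\Pr(\mathrm{E1})\le M(T+1)2^{-L}.$$

For E2, fix the instance and a test. Consider the calls at which the current key of its node is fast, and both this key and the test are violated and still unknown. At such a call let $X_t$ and $Y_t$ be their respective sets of copies. At all other calls let both sets be empty. Since $|X_t|=|Y_t|$, Lemma 2 gives probability at most $2^{-L}$.

The same argument applies to E3. A slow key of the child has $\rho$ times the weight of the parent's key, so the probability is at most $2^{-q/\rho}=2^{-L}$. Summing over tests and slow keys gives $\Pr(\mathrm{E2}\cup\mathrm{E3})\le M2^{-L}$.

In E4 the root's key has one copy, while at least $W-T$ indices are eligible. Hence $\Pr(\mathrm{E4})\le T/(W-T)\le1/7$. Since $T+2\le2W$, the total is at most $1/6+1/7<1/3$. ■

We now describe the state of the counter. The root is *active*. If the current phase of an active node is slow, then the corresponding child, if any, is also active. The active nodes form a path, and the current key of its last node is called the *front*. The front has weight $W$, since it is either a fast key or a slow key of a leaf.

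The inequalities listed at or after the front are exactly the current keys of active nodes and the inequalities owned by later phases of active nodes.

**Lemma 6** *In every iteration of a regular run:*

*(a) Each active node has a current phase, and every inequality known at the start of the iteration precedes the front.*

*Moreover, if $\nu$ is active with current phase $i$, then at the chosen point $y$:*

*(b) $|\sigma_l^\nu|\le\theta_\nu$ for $1\le l\le i$.*

*(c) The key of $(\nu,i)$ is violated.*

*(d) All copies of all inequalities owned by phases $(\nu,l)$ with $l>i$ are satisfied.*

**Proof.** We use induction on the iterations. First we record a consequence of (d) for the earlier iterations:

> (H) If a node is active now, then its known keys became known in distinct earlier iterations. In each of these the node was active and the key in question was current.

To see this, suppose the node was inactive in an earlier iteration. It then lay below a noncurrent slow phase of an active node. That phase could not precede the current one, since it would then never become current again. So by (d), no key of the node was generated in that iteration. In an iteration where the node was active, (d) allows only its current key to become newly known. This proves (H).

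*Proof of (a).* The claim is clear in the first iteration. Otherwise consider the preceding iteration. By (d), each inequality generated there preceded the front or was the current key of an active node. If no such key was generated, then (a) persists.

If some were, let $\nu$ be the active node nearest the root whose current key was generated. Every known inequality is now listed no later than this key, and the ancestors of $\nu$ keep their current phases.

We claim that this key was not the last key of $\nu$. If $\nu$ is the root, its last key is slow, and generating it while the front is violated is E4. If $\nu$ is not the root, the current key of its parent is still unknown. By (c), that key was violated whenever $\nu$ was active. By (H) and (c), all $q$ slow keys of $\nu$ would then have overtaken it, which is E3.

So $\nu$ moves to its next phase, and no inequality owned by that phase is known. The new front is owned by that phase, and (a) follows.

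*Proof of (b)–(d).* We go down the active path and establish the following at $y$ for each active node $\nu$ and all $1\le l\le P$:

$$|\sigma^\nu|\le\eta_\nu,\qquad G_l^\nu\ge-\eta_\nu,\qquad G_l^\nu\ge\tfrac12\ \text{ unless }y\text{ guesses }v_l^\nu.\tag{7}$$

At the root, (7) follows from $y\in[0,1]^m$.

Suppose that (7) holds for $\nu$, with current phase $i$, and omit the index $\nu$. The keys before phase $i$ are known, so $G_l\le\sigma_l$ for $1\le l<i$. By (3),

$$\sigma_1\le2\eta/\lambda,\qquad \sigma_{l+1}\le(\eta+\sigma_l)/\lambda\quad(l<i).$$

Thus $\sigma_l\le\eta(2/\lambda)^l\le\theta$ for $l\le i$. Also $\sigma_l\ge-2\eta/\lambda\ge-\theta$. This proves (b).

For $l\ge i$, the key of phase $l$ is listed at or after the front. By (a), no inequality affected by $v_l$ is known. Since E1 does not occur, (7) gives $G_l\ge1/2$. In particular $\sigma_i-G_i\le\theta-1/2<0$, which proves (c).

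For $l>i$ we obtain $\sigma_l\ge(1/2-\eta)/\lambda\ge3/(8\lambda)$. By (4) and (5), an inequality $g\ge0$ owned by phase $l$ has $\kappa g\ge1/(4\lambda)\ge1/2$, with $0<\kappa\le1$. Hence $g\ge1/2$, and all its copies hold. This proves (d).

*Passing to the child.* It remains to prove (7) for an active child $\nu'$ of $\nu$. We first show that the tests of all cuts in both layers of $\nu'$ are known.

Fix one of its sign systems, and consider the stage of $\nu$ that contains its tests. By (H), the $r$ keys of this stage became known in $r$ distinct earlier iterations, in each of which the key was the front.

Each test is violated in at most $L$ of these iterations. Indeed, if it were violated in $L+1$ of them, it would be unknown at the start of the last one. The keys of the other $L$ would then have overtaken it, which is E2.

Since $r>(4k+1)L$, one of these $r$ iterates satisfies all tests of the system. By (b) for that iteration, all functions of the system are at least $-\theta_\nu$ there. That iterate therefore guesses the secret of the system. As E1 does not occur, some affected inequality was already known. By (a) for that iteration, it can only be the test of the cut.

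We return to the present point $y$. By (b), every cut in both layers of $\nu'$ is at least $-\theta_\nu$ at $y$. Each switch of $\nu'$ is a sum of $kL$ first-layer cuts. Therefore (b) and (6) give

$$|\sigma^{\nu'}|\le\theta_\nu\le\eta_{\nu'},\qquad G_l^{\nu'}\ge-kL\theta_\nu\ge-\eta_{\nu'}.$$

For a second-layer system with vector $x$ and pair $(A^0,A^1)$, exactly $k$ entries of $x$ have coefficient $-1$ in the cut. Hence

$$A^0+A^1\ge\gamma_s(x)+k/4-2k\theta_\nu\ge k/4-(2k+1)\theta_\nu\ge k/8.$$

If $y$ does not guess $v_l^{\nu'}$, then some summand of $G_l^{\nu'}$ is at least as large as its partner, and so is at least $k/16$. It follows that $G_l^{\nu'}\ge k/16-\eta_{\nu'}\ge1/2$. This proves (7) for $\nu'$ and completes the induction. ■

The main theorem now follows by a choice of parameters.

**Theorem 7** *Let $L=\lceil\log_2(12N)\rceil$ and $\tau\ge1$, and suppose that*

$$2^{34}L^{7+\tau}\le m\le N^{1/3}.$$

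*For every cumulative method there is an instance of (1), satisfying Assumptions 1 and 2, with the following property. With probability greater than $2/3$, the method finds no feasible point as long as it has generated at most*

$$\frac18\left(\frac N{m^3}\right)^{\tau/(2\tau+1)}$$

*constraints.*

**Proof.** Put $\rho=\lfloor m/(2^{33}L^7)\rfloor$, so that $\rho\ge L^\tau$ and $\rho^2L\le m^2$. From (2) we have $2r+1\le4101L^2$. Hence $d\le2^{33}\rho L^6$ and $Ld\le m$.

Let $D$ be the largest integer with $m(\rho^2L)^D\le N$. Then $1\le D\le L-1$, so the $(D+1)d$ variables are available. Since $L\ge6$,

$$MW=6d(\rho^2L)^D\le N,\qquad 2^L\ge12MW.$$

Thus Lemmas 4 and 5 apply. By Lemma 6(c), every point chosen in a regular run is infeasible. By averaging over the secrets, there is a fixed instance on which the run is regular with probability greater than $2/3$.

Finally, the maximality of $D$ gives

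$$W^{2+1/\tau}\ge(\rho^2L)^D>N/m^3.$$

The number in the statement is therefore less than $W/8$, and any integer not exceeding it is at most $T$. ■

An $\varepsilon$-solution in the sense of [11] is feasible, so Theorem 7 applies for every $\varepsilon$. With at most $m$ constraints per iteration, as in Theorem 16 of [11], division by $m$ gives a lower bound on the number of iterations.

## 6 Upper bounds

We first show that the exponent $1/2$ is attained. As in Clarkson's algorithms [3], the proof uses the fact that each iterate violates one of $m$ fixed constraints.

**Theorem 8** *Let a cumulative method make at most $p$ calls per iteration, and let $y^*$ be as in Lemma 3. With probability at least $2/3$, it generates at most*

$$mp+\sqrt{12mN(\Lambda+p)}$$

*constraints at iterates $y\succ y^*$. In particular, this bounds the total cost of the method that always chooses the $\succ$-largest point of its relaxation.*

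**Proof.** Number the calls that return an index. Let $U_t$ be the eligible set at call $t$, and put $n_t=|U_t|$. Take $B$ from Lemma 3, and say that call $t$ is *useful* if $U_t\cap B\ne\emptyset$.

At an iterate $y\succ y^*$, calls are useful at least until a member of $B$ is generated. So at most $mp$ of the calls to be counted are not useful.

A useful call generates a new member of $B$ with probability at least $1/n_t$. Hence $H=\sum_{t\text{ useful}}1/n_t$ has expectation at most $m$, and $H\le6m$ with probability at least $5/6$.

For a fixed set $R=V(y)$, put $\pi_t=|R\cap U_t|/n_t$. Consider the process that equals $\exp(\sum_{u\le t}\pi_u)$ until a member of $R$ is generated, and zero from then on. It is a supermartingale, since $(1-\pi)e^\pi\le1$. By the maximal inequality and a union bound, the following holds with probability at least $5/6$: for every such $R$, we have $\sum_{u\le t}\pi_u\le\Lambda$ whenever the first $t$ calls miss $R$.

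Assume that both events hold. Start with $w=0\in\mathbb R^\Omega$, and add $\mathbf 1_{U_t}/n_t$ to $w$ at each useful call. Just before such a call,

$$w^T\mathbf 1_{U_t}\le\Lambda+p-1.$$

Indeed, earlier iterations contribute at most $\Lambda$, because the present iterate satisfies their constraints. Each earlier call in the present iteration contributes at most 1.

The call therefore increases $\|w\|^2$ by at most $2(\Lambda+p)/n_t$. If there are $Z$ useful calls, the entries of the final $w$ sum to $Z$. Hence

$$Z^2/N\le\|w\|^2\le2(\Lambda+p)H\le12m(\Lambda+p).$$

For the last assertion, the $\succ$-largest point $y$ of a relaxation either equals $y^*$ or satisfies $y\succ y^*$. ■

**Corollary 9** *If $N\to\infty$, $\ln m/\ln\ln N\to\infty$ and $\ln m/\ln N\to0$, then $Q(m,N)=N^{1/2+o(1)}$.*

**Proof.** Theorem 7 eventually applies for each fixed $\tau$. Theorem 8 with $p=1$ gives $Q(m,N)=O(m\sqrt{N\ln N})$. ■

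The lower bound is not a limitation of random search alone. We include the following simple comparison to show this. It combines the recursion of Schapire [12] with iterated Radon points [4], and we claim no novelty for it.

**Proposition 10** *Suppose that a method may draw independent uniform elements of $V(y)$ at any $y\in[0,1]^m$. Then (1) can be solved with probability at least $2/3$ using*

$$O\!\left(m^4\ln N\cdot e^{2\sqrt{\ln(2N)\ln(m+2)}}\right)$$

*draws. This is $N^{o(1)}$ when $m=N^{o(1)}$.*

**Proof.** Put

$$J=\left\lceil\sqrt{\frac{\ln(2N)}{\ln(m+2)}}\right\rceil,\qquad \alpha=\frac{(2N)^{-1/J}}{(m+2)^2},\qquad p=\left\lceil\frac{\Lambda+J\ln(m+2)}{\alpha}\right\rceil.$$

Procedure $\Pi_0$ returns an optimal point for the constraints seen so far. Procedure $\Pi_j$ runs $\Pi_{j-1}$ successively $m+2$ times. After each run it draws $p$ constraints at the returned point $y^i$, unless that point is feasible. It then returns a Radon point of $y^1,\dots,y^{m+2}$, that is, a point in the convex hulls of two disjoint subfamilies.

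By convexity, every returned point has at least the optimal objective value, and satisfies the constraints seen before its procedure began.

A batch drawn at $y$ misses a fixed subset of $V(y)$ of size greater than $\alpha|V(y)|$ with probability at most $e^{-\alpha p}$. Procedure $\Pi_J$ uses at most $2(m+2)^J$ batches. Take a union bound over these batches and over all sets $V(y')$. With probability at least $2/3$, every invocation then satisfies

$$|V(y^i)\cap V(y^{i'})|\le\alpha|V(y^i)|\qquad(i<i').$$

A constraint violated by the Radon point is violated by at least two of the $y^i$. Thus the output of $\Pi_j$ violates at most $((m+2)^2\alpha)^jN$ constraints. For $j=J$ this number is $1/2$, so the output is feasible and optimal. The number of draws is at most $2(m+2)^Jp$, which gives the stated bound. ■

## 7 Conclusions

With uniform random search, the best worst-case bound independent of $\delta$ for a cumulative method is $N^{1/2+o(1)}$, in the range of Corollary 9. No change to the centers, barrier updates or batch sizes of [11] can lower this exponent. Querying points that earlier cuts have excluded does lower it.

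The result is asymptotic, and we have not optimized its constants. It concerns exact feasibility, and we give no polynomial bound on the bit length of the data. Very poor conditioning is unavoidable, since the center of gravity method is cumulative and finds a feasible point after $O(m\log(m/\delta))$ cuts [10]. There is therefore no conflict with the good performance reported in [11] for small $m$.

Our proof needs dimension of order at least $\log^8N$. It remains open how small the dimension can be while a fixed power of $N$ is still necessary.
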